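# A sharp discount threshold for robust stability of moving horizon estimation with local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability proofs for nonlinear moving horizon estimation (MHE) usually require a global minimizer of a nonconvex program, whereas solvers return stationary points. We determine when stationary points suffice for the systems certified by the quadratic detectability condition of Schiller et al. These systems have affine outputs and convex constraints, and satisfy a linear matrix inequality (LMI) with decay rate $\eta$. We study least-squares MHE that weights data of age $j$ by $\mu^j$ and penalizes the model equation. For additive unconstrained process disturbances, this is the standard formulation. With explicit weights, every choice of stationary points gives a robustly globally exponentially stable estimator, for every horizon, provided that $\mu>\mu_*$. Here $\mu_*=2\eta$ for $\eta\le1/2$ and $\mu_*=\sqrt{\eta/(1-\eta)}$ otherwise. The threshold is sharp for this class. For each $\mu<\mu_*$, there is a constrained planar system on which strict local minimizers can fail to converge, for all constant positive definite weights and all sufficiently long horizons. For $\eta>1/2$, a guarantee for the whole class thus requires weighting old data more heavily than recent data. We also find the best convergence rate that holds for all horizons, and give an LMI that certifies a tuning for an individual system.

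**Index Terms:** Moving horizon estimation; Nonconvex optimization; Incremental system properties

## I. Introduction

Moving horizon estimation (MHE) reconstructs the state of a nonlinear system by repeatedly fitting a trajectory to recent measurements [2, Chap. 4]. Schiller, Muntwiler, Köhler, Zeilinger, and Müller [1] developed a design procedure in two steps. An LMI in the Jacobians of the model certifies incremental input/output-to-state stability ($\delta$-IOSS) with some rate $\eta$. This rate then serves as the discount factor of a least-squares cost, whose global minimizers are robustly stable for long enough horizons.

The second step uses the Jacobian inequality only through $\delta$-IOSS. However, the same Jacobians appear in the first-order optimality conditions, which are what a numerical solver enforces. We therefore ask: *does the certificate of [1] also make all stationary points stable, and for which discount factors?*

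#### Related work

The stability proofs in [1], [3], [4] compare the optimal cost with the cost of the true trajectory. A local minimizer need not satisfy this comparison. The practical difference between local and global optimization was examined in [5].

Several methods avoid global optimization. The suboptimal schemes in [6], [7] are robustly stable, but they need an auxiliary observer and a cost comparison with a candidate derived from it. The analyses in [8], [9] are local. Termination at a small gradient is treated in [10] under a convexity assumption on the cost, and [11] assumes a condition that makes local minimizers global. For the sequence of quadratic programs in [12], the error is shown to be bounded under additional boundedness assumptions on the iterates and the prior error.

Closest in spirit is the work of Westenbroek et al. [13] on receding horizon *control*. They show that stationary points are stabilizing for unconstrained problems under matching, stabilizability, and cheap-input conditions, and they give counterexamples otherwise. We are not aware of a corresponding global result for constrained MHE, or of a threshold for the discount factor.

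Three of our ingredients have precedents. Penalizing the model equation is the weak-constraint formulation of data assimilation [14]. Fitting early data first is a known way to avoid secondary minima in that field [15]. Products of state and adjoint errors are classical Lyapunov functions for discounted convex problems [16].

#### Contribution

We consider systems with affine outputs and convex constraints, and an MHE scheme with a penalized model equation and discount factor $\mu$.

First, we give an LMI in *pairs* of Jacobians under which all stationary points satisfy an $M$-step Lyapunov inequality, for every horizon $M$ (Theorem 1). The result allows for inexact termination, and it needs no bound on second derivatives.

Second, we solve this LMI explicitly using the constant-metric certificate of [1, Cor. 3] (Theorem 2). Whenever

$$
\mu>\mu_*(\eta):=\begin{cases}2\eta,&\eta\le 1/2,\\[2pt] \sqrt{\eta/(1-\eta)},&\eta>1/2,\end{cases}\tag{1}
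$$

the squared error decays at the rate

$$
\rho_*(\eta,\mu)=\frac{2\eta}{1+\sqrt{1-4\eta^2/\mu^2}}<1.\tag{2}
$$

Third, neither (1) nor (2) can be improved uniformly over this class and over all horizons, whatever constant positive definite weights are used (Theorem 3). For the choice $\mu=\eta$ made in [1], strict local minimizers can fail at every horizon $M\ge2$.

Two further results delimit the threshold. If the model equation is imposed exactly, there may be no suitable discount factor at all (Proposition 2). If the unmeasured states are unconstrained, a partial relaxation allows $\mu=\eta$, even with the state-dependent metrics of [1] (Proposition 3).

#### Notation

We write $\mathbb I_{[a,b]}$ for the integers from $a$ to $b$. For $S\succeq0$, let $\langle v,v'\rangle_S=v^\top Sv'$ and $\|v\|_S^2=\langle v,v\rangle_S$. The largest generalized eigenvalue of a pair of matrices is $\lambda_{\max}(\cdot,\cdot)$. The rotation of $v\in\mathbb R^2$ by $\pi/2$ is $v^\perp$.

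## II. Problem setup and preliminaries

The plant is

$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{3}
$$

where the input $u_t$ and the output $y_t$ are known. The unknown $w_t$ collects process and measurement disturbances. True trajectories satisfy $(x_t,u_t,w_t,y_t)\in\mathbb X\times\mathbb U\times\mathbb W\times\mathbb Y$ at all times.

**Assumption 1 (Structure).** The function $f$ is continuously differentiable, $h$ is affine in $(x,w)$, and $\mathbb X,\mathbb W,\mathbb Y$ are closed and convex.

Let $H(u)=\partial h/\partial(x,w)$, and define

$$
\mathcal F(u)=\Big\{\tfrac{\partial f}{\partial(x,w)}(x,u,w):(x,w)\in\mathbb X\times\mathbb W\Big\},
$$

$$
\mathbb Z(u)=\{(x,w)\in\mathbb X\times\mathbb W:h(x,u,w)\in\mathbb Y\}.
$$

Each set $\mathbb Z(u)$ is convex. The next assumption is the LMI of [1, Cor. 3].

**Assumption 2 (Detectability certificate).** There are $\eta\in(0,1)$, $P_\delta\succ0$, and $Q_\delta,R_\delta\succeq0$ such that

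$$
F^\top P_\delta F\preceq\operatorname{diag}(\eta P_\delta,Q_\delta)+H(u)^\top R_\delta H(u)\tag{4}
$$

for all $u\in\mathbb U$ and $F\in\mathcal F(u)$.

**Definition 1 (RGES).** An estimator is robustly globally exponentially stable (RGES) with rate $\rho\in(0,1)$ if there is $c>0$ such that

$$
\|\hat x_t-x_t\|^2\le c\Big(\rho^t\|\hat x_0-x_0\|^2+\sum_{j=1}^t\rho^j\|w_{t-j}\|^2\Big)
$$

for all $t$, all $\hat x_0\in\mathbb X$, and all true trajectories.

This bound implies the max-form of [1, Def. 2], as shown in the proof of [1, Cor. 1].

## III. Lyapunov function for stationary points of MHE

We first state the estimator. We then derive a dissipation inequality inside each window and use it to construct weights.

### A. Estimator Formulation

Fix a horizon $M\ge1$. The value $M=\infty$ is allowed and gives full information estimation. At time $t\ge1$, let $M_t=\min\{t,M\}$ and $t_0=t-M_t$. The decision variable $z$ consists of the blocks

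$$
z_j=(\xi_j,\omega_j)\in\mathbb Z(u_j),\quad j\in\mathbb I_{[t_0,t-1]},\qquad z_t=\xi_t\in\mathbb X.
$$

Denote this convex feasible set by $\mathcal Z_t$. Define the *defects*

$$
d_{t_0}=\xi_{t_0}-\hat x_{t_0},\qquad d_{j+1}=\xi_{j+1}-f(\xi_j,u_j,\omega_j).
$$

For $\mu>0$, $P,S\succ0$, and $Q,R\succeq0$, the cost is

$$
\begin{aligned}
V_t(z)={}&\mu^{M_t}\|d_{t_0}\|_P^2+\sum_{j=t_0+1}^{t}\mu^{t-j}\|d_j\|_S^2\\
&+\sum_{j=t_0}^{t-1}\mu^{t-j}\Big(\|\omega_j\|_Q^2+\|h(\xi_j,u_j,\omega_j)-y_j\|_R^2\Big).
\end{aligned}\tag{5}
$$

The solver returns some $z\in\mathcal Z_t$, and the estimate is $\hat x_t=\xi_t$. We measure the accuracy of the solver by the gap

$$
\gamma_t=\sup_{z'\in\mathcal Z_t}\nabla V_t(z)^\top(z-z')\ge0,\tag{6}
$$

and call $z$ *stationary* if $\gamma_t=0$. Every local minimizer is stationary.

Adding the constraints $d_j=0$ for $j>t_0$ gives the *exact-model problem*. With $\mu=\eta$ and $(P,Q,R)=(2P_\delta,2Q_\delta/\eta,R_\delta/\eta)$, this is the scheme of [1, Sec. III-A].

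**Remark 1 (Additive disturbances).** Suppose that $w=(w^x,w^y)$ and $f=f_0(x,u)+w^x$, where $w^x$ is unconstrained and does not enter $h$. Take $Q=\operatorname{diag}(Q_x,Q_y)$ with $Q_x\succ0$. For $r=\xi_{j+1}-f_0(\xi_j,u_j)$,

$$
\min_{\omega^x}\ \mu\|\omega^x\|_{Q_x}^2+\|r-\omega^x\|_S^2=\|r\|_\Sigma^2,\qquad \Sigma=\big(S^{-1}+(\mu Q_x)^{-1}\big)^{-1}.\tag{7}
$$

Eliminating $\omega^x$ from (5) therefore gives the exact-model problem with process weight $\Sigma/\mu$, written in the state variables. Each of its stationary points extends to a stationary point of (5) through the minimizer in (7). In this case, our results change only the weights and the discount factor of standard MHE.

### B. Lyapunov-based Stability Analysis

Two different Jacobians govern a stationary point. The estimation error propagates forward through an average of Jacobians between the estimate and the truth. The optimality conditions propagate backward through the Jacobian at the estimate. The following condition accounts for both. Let

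$$
\Lambda(u)=\operatorname{diag}(P,Q)+2H(u)^\top RH(u).
$$

**Assumption 3 (Two-point LMI).** There is $\rho\in(0,1)$ with $\rho\le\mu$ such that

$$
\begin{pmatrix}
\bar F^\top P\bar F-\rho\Lambda(u)&\ \bar F^\top(P-S)+\frac\rho\mu F^\top S\\[3pt]
(P-S)\bar F+\frac\rho\mu SF&P-2S
\end{pmatrix}\preceq0\tag{8}
$$

for all $u\in\mathbb U$ and $F,\bar F\in\mathcal F(u)$.

For fixed $(\rho,\mu)$, condition (8) is linear in $(P,Q,R,S)$. It states that, for all vectors $\varepsilon$ and $d$,

$$
\|\bar F\varepsilon+d\|_P^2-2\langle d,\bar F\varepsilon+d\rangle_S+\tfrac{2\rho}{\mu}\langle d,F\varepsilon\rangle_S\le\rho\|\varepsilon\|_{\Lambda(u)}^2.\tag{9}
$$

The left-hand side is convex in $(F,\bar F)$. If $H$ is constant and the Jacobians lie in a polytope, it thus suffices to check pairs of vertices.

Fix a window and any $z\in\mathcal Z_t$. Set $e_j=\xi_j-x_j$. Let $\varepsilon_j=(e_j,\omega_j-w_j)$ for $j<t$, and $\varepsilon_t=e_t$. With $S_{t_0}=P$ and $S_j=S$ for $j>t_0$, define

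$$
\Phi_j=\|e_j\|_P^2-2\langle d_j,e_j\rangle_{S_j},\qquad g_j=\mu^{j-t}\,\nabla_{z_j}V_t(z)^\top\varepsilon_j.
$$

The function $\Phi_j$ is indefinite. We will only need to compare it with the estimation error at the two ends of the window.

**Proposition 1.** Under Assumptions 1 and 3, for all $j\in\mathbb I_{[t_0,t-1]}$,

$$
\Phi_{j+1}\le\rho\big(\Phi_j+\|w_j\|_Q^2+g_j\big).\tag{10}
$$

*Proof.* Let $F_j$ be the Jacobian of $f(\cdot,u_j,\cdot)$ at $z_j$. Let $\bar F_j$ be its average over the segment from $(x_j,w_j)$ to $z_j$, which lies in $\mathbb X\times\mathbb W$. Then

$$
e_{j+1}=\bar F_j\varepsilon_j+d_{j+1}.
$$

By Jensen's inequality, (9) holds for the pair $(F_j,\bar F_j)$. Evaluating it at $(\varepsilon_j,d_{j+1})$ gives

$$
\Phi_{j+1}\le\rho\Big(\|e_j\|_P^2+\|\omega_j-w_j\|_Q^2+2\|H(u_j)\varepsilon_j\|_R^2-\tfrac2\mu\langle d_{j+1},F_j\varepsilon_j\rangle_S\Big).
$$

Since $h$ is affine, the output residual in (5) equals $H(u_j)\varepsilon_j$. Differentiating (5) therefore yields

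$$
g_j=2\langle d_j,e_j\rangle_{S_j}+2\langle\omega_j,\omega_j-w_j\rangle_Q+2\|H(u_j)\varepsilon_j\|_R^2-\tfrac2\mu\langle d_{j+1},F_j\varepsilon_j\rangle_S.
$$

Substituting this into the previous inequality, we obtain

$$
\Phi_{j+1}\le\rho\big(\Phi_j+g_j+\|\omega_j-w_j\|_Q^2-2\langle\omega_j,\omega_j-w_j\rangle_Q\big).
$$

The last two terms sum to $\|w_j\|_Q^2-\|\omega_j\|_Q^2$, which proves (10). ∎

**Theorem 1 ($M$-step Lyapunov function).** Under Assumptions 1 and 3, for all $t\ge1$ and every $z\in\mathcal Z_t$ returned by the solver,

$$
\|\hat x_t-x_t\|_P^2\le\rho^{M_t}\|\hat x_{t-M_t}-x_{t-M_t}\|_P^2+\sum_{j=1}^{M_t}\rho^j\|w_{t-j}\|_Q^2+\gamma_t.\tag{11}
$$

*Proof.* At the start of the window,

$$
\Phi_{t_0}=\|e_{t_0}-d_{t_0}\|_P^2-\|d_{t_0}\|_P^2\le\|\hat x_{t_0}-x_{t_0}\|_P^2.
$$

At its end, $g_t=2\langle d_t,e_t\rangle_S$, so $\|e_t\|_P^2=\Phi_t+g_t$. Iterating (10) thus gives (11) with $\sum_{j=t_0}^t\rho^{t-j}g_j$ in place of $\gamma_t$.

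Define $z'_j=z_j-(\rho/\mu)^{t-j}\varepsilon_j$. Since $\rho\le\mu$, each block $z_j'$ lies between $z_j$ and the corresponding true value. Hence $z'\in\mathcal Z_t$, and

$$
\sum_{j=t_0}^t\rho^{t-j}g_j=\nabla V_t(z)^\top(z-z')\le\gamma_t.\qquad∎
$$

**Corollary 1 (Stationary points are RGES).** Let Assumptions 1 and 3 hold, and let $\gamma_t\le\bar\gamma$ for all $t$. Then, for every horizon,

$$
\|\hat x_t-x_t\|_P^2\le\rho^t\|\hat x_0-x_0\|_P^2+\sum_{j=1}^t\rho^j\|w_{t-j}\|_Q^2+\frac{\bar\gamma}{1-\rho^M}.
$$

In particular, every selection of stationary points is RGES with rate $\rho$.

*Proof.* Apply (11) at the times $t,t-M,t-2M,\dots$ until a window starts at $0$, and sum the geometric series of gaps. ∎

**Remark 2 (Computation).** If $\mathcal Z_t$ is compact, the gap (6) is obtained by maximizing a linear function over $\mathcal Z_t$. If $\nabla V_t$ is also Lipschitz, the Frank–Wolfe method reaches a gap of $\bar\gamma$ in $O(\bar\gamma^{-2})$ iterations from any feasible point [17]. The constant depends on the cost and the feasible set.

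### C. Explicit Weights

For $\mu>0$, define

$$
\rho_*(\eta,\mu)=\inf\{r>0:\ r-\eta r^2/\mu^2\ge\eta\}.\tag{12}
$$

This equals $+\infty$ for $\mu<2\eta$. For $\mu\ge2\eta$, it is given by the formula in (2) and decreases strictly from $2\eta$ toward $\eta$. If $\eta>1/2$, it passes through $1$ at $\mu^2=\eta/(1-\eta)$. Consequently,

$$
\mu>\mu_*(\eta)\ \Rightarrow\ \rho_*<1,\qquad\quad\mu<\mu_*(\eta)\ \Rightarrow\ \rho_*>1.\tag{13}
$$

**Theorem 2 (Weights from the certificate).** Let Assumptions 1 and 2 hold. Choose $P=P_\delta$, any $Q\succeq Q_\delta/\eta$, and any $R\succeq R_\delta/(2\eta)$.

(a) If $\mu>\mu_*(\eta)$ and $S=P$, then Assumption 3 holds with $\rho=\rho_*(\eta,\mu)$.

(b) Suppose that $\|(F-\bar F)\varepsilon\|_P\le\ell\|\varepsilon\|_{\Lambda(u)}$ for all $\varepsilon$, all $u\in\mathbb U$, and all $F,\bar F\in\mathcal F(u)$. Then Assumption 3 holds with a given $\rho\in(\eta,1)$ if

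$$
\mu>\rho,\qquad\mu^2\ge\rho^2\Big(1+\frac{\ell^2}{\rho-\eta}\Big),\qquad S=\frac{\mu}{\mu-\rho}P.
$$

In both cases, every selection of stationary points is RGES for every horizon.

*Proof.* By (4), $\|F\varepsilon\|_P^2\le\eta\|\varepsilon\|_\Lambda^2$ for all $F\in\mathcal F(u)$, where $\Lambda=\Lambda(u)$. Let $S=sP$ and $\nu=\rho/\mu$. The left-hand side of (9) minus its right-hand side is at most

$$
-(\rho-\eta)\|\varepsilon\|_\Lambda^2-(2s-1)\|d\|_P^2+2\|d\|_P\,\big\|\big((1-s)\bar F+\nu sF\big)\varepsilon\big\|_P.\tag{14}
$$

In case (a), $s=1$ and the last norm is at most $\nu\sqrt\eta\,\|\varepsilon\|_\Lambda$. Thus (14) is nonpositive if $\nu^2\eta\le\rho-\eta$. This holds with equality at $\rho=\rho_*$. Moreover, $\rho_*\le2\eta\le\mu$, and $\rho_*<1$ by (13).

In case (b), $s=1/(1-\nu)$, so $1-s=-\nu s$ and the last norm is at most $\nu s\ell\|\varepsilon\|_\Lambda$. Thus (14) is nonpositive if $\nu^2s^2\ell^2\le(\rho-\eta)(2s-1)$. This is equivalent to $\nu^2\ell^2\le(\rho-\eta)(1-\nu^2)$, which is the stated condition. ∎

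The upper left block of (8) is itself an inequality of the form (4). Hence (8) is feasible for some parameters exactly when (4) is.

Part (b) allows a discount below one for weakly nonlinear systems. If $\ell\le(1-\eta)/\sqrt2$, the choice $\rho=(1+\eta)/2$ admits some $\mu<1$.

**Remark 3 (The cost may have many local minima).** Consider $x^+=x+K^{-1}\sin(Kx)$ and $y=x$. One certificate, and hence one set of weights, works for all $K$. Take a window of length two, zero measurements, and a nonzero prior. After eliminating $\xi_1$ and $\xi_2$, the derivative of the cost has the form

$$
c_1(\xi_0-\xi^*)+c_2\xi_0\cos(K\xi_0)+O(1/K),
$$

with $c_1,c_2>0$ and $\xi^*\neq0$ independent of $K$. The number of local minimizers therefore tends to infinity with $K$. Theorem 2 applies to all of them.

## IV. Sharpness of the threshold

### A. A Matching Lower Bound

Theorem 2(a) uses one particular tuning. The next result shows that no constant positive definite weights do better over the whole class, even if they are chosen with knowledge of the system and the horizon.

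**Theorem 3 (Lower bound).** Let $\eta\in(0,1)$, $\mu>0$, and $\rho\in(0,1]$ with $\rho<\rho_*(\eta,\mu)$. There are an integer $M_0$ and a smooth system

$$
x^+=f_0(x,u)+w,\qquad y=0,\qquad\mathbb X=\{x\in\mathbb R^2:\|x\|\le1\},\qquad\mathbb W=\mathbb R^2,
$$

which satisfies Assumptions 1 and 2 with rate $\eta$ and has the following property.

For every finite $M\ge M_0$ and all $P,Q,S\succ0$, there are an input sequence, a constant true trajectory with $w\equiv0$, an initial estimate, a number $\sigma>0$, and strict local minimizers of (5) at the times $M,2M,\dots$, such that

$$
\|\hat x_{iM}-x_{iM}\|^2\ge\sigma^2\rho^{iM}\qquad\text{for all }i\ge0.\tag{15}
$$

The same holds for the exact-model problem. If $\mu\le\eta$ and $\rho=1$, one can take $M_0=2$.

The proof is given in Appendix A. The solutions chosen at other times are irrelevant, because $\hat x_{iM}$ uses only the prior $\hat x_{(i-1)M}$.

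For $\mu<\mu_*(\eta)$, implication (13) allows $\rho=1$, so the error does not converge although there are no disturbances. For $\mu>\mu_*(\eta)$, Theorems 2 and 3 identify $\rho_*(\eta,\mu)$ as the best rate that can be guaranteed over the class for all horizons.

### B. Role of the Penalty and the Constraints

Outside the setting of Remark 1, the penalty on the model equation cannot in general be replaced by a constraint.

**Proposition 2 (Exact model equation).** For every $\eta\in(0,1)$, there is a disturbance-free system with $\mathbb X=\mathbb R^2$ that satisfies Assumptions 1 and 2 with rate $\eta$ and has the following property. For every finite $M\ge2$ and all $\mu>0$, $P\succ0$, $R\succeq0$, the exact-model problem admits a sequence of strict local minimizers whose error does not converge to zero.

*Proof.* Fix $a\in(0,\sqrt\eta)$. Choose a smooth $\varphi$ with bounded derivative, $\varphi(0)=0$, and $\varphi=1$ on $[a/2,\infty)$. Let

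$$
x^{a+}=ax^a+x^b,\qquad x^{b+}=u\,\varphi(x^a),\qquad y=x^b,\qquad u\in\{0,1\}.
$$

Condition (4) holds with $P_\delta=\operatorname{diag}(1,\epsilon)$ for small $\epsilon$ and large $R_\delta$. Let the true state be zero. Set $u_t=0$ if $t\equiv M-1\pmod M$, and $u_t=1$ otherwise.

Consider a window starting at a multiple of $M$ with prior $(\bar x^a,0)$, where $\bar x^a\ge1$. Along the trajectory starting at this prior, $x^a\ge a$ throughout, and the outputs are $0,1,\dots,1$. All outputs except the first are locally constant in the initial state. Up to a constant, the cost near the prior therefore consists of the prior term and the first output term. Both vanish at the prior, so it is a strict local minimizer. The final state again has first component at least $1$ and second component $0$. Induction completes the proof. ∎

The counterexample in Theorem 3 relies on constraints on unmeasured states. Without such constraints, the discount of [1] can be retained by relaxing only the equations of the measured states. This adapts the idea of reduced-order observers [18] and the cheap-input argument of [13].

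Let $x=(x^a,x^b)$, $f=(f^a,f^b)$, and

$$
\mathbb X=\mathbb R^{n_a}\times\mathbb X^b,\qquad h=x^b+Dw+h_0(u).\tag{16}
$$

In place of Assumption 2, we use the condition of [1, Thm. 2] in these coordinates. There are $\eta\in(0,1)$, $Q_\delta,R_\delta\succeq0$, and matrices $0\prec P_1\preceq P_a(x^a)\preceq P_2$ and $P_b\succ0$, such that the linearization at each point of $\mathbb X\times\mathbb U\times\mathbb W$ satisfies

$$
\begin{aligned}
\|\delta f^a\|_{P_a(f^a)}^2+\|\delta f^b\|_{P_b}^2\le{}&\eta\|\delta x^a\|_{P_a(x^a)}^2+\eta\|\delta x^b\|_{P_b}^2\\&+\|\delta w\|_{Q_\delta}^2+\|\delta y\|_{R_\delta}^2.
\end{aligned}\tag{17}
$$

Optimize over $\xi^a_{t_0}$ and $(\xi_j^b,\omega_j)_{j=t_0}^{t-1}$, subject to $(\xi_j,\omega_j)\in\mathbb Z(u_j)$, where $\xi^a_{j+1}=f^a(\xi_j,u_j,\omega_j)$. By (16), the feasible set is convex in these variables. With $Q=Q_\delta+4D^\top P_bD$ and $R=R_\delta+4P_b$, use the cost

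$$
\begin{aligned}
\eta^{M_t}\|\xi^a_{t_0}-\hat x^a_{t_0}\|_{P_2}^2&+\sum_{j=t_0}^{t-1}\eta^{t-1-j}\big(\|\omega_j\|_Q^2+\|h(\xi_j,u_j,\omega_j)-y_j\|_R^2\big)\\
&+\frac14\sum_{j=t_0}^{t-2}\eta^{t-1-j}\|\xi^b_{j+1}-f^b(\xi_j,u_j,\omega_j)\|_{P_b}^2,
\end{aligned}\tag{18}
$$

and the estimate $\hat x_t=f(\xi_{t-1},u_{t-1},\omega_{t-1})$.

**Proposition 3 (Unconstrained unmeasured states).** Under Assumption 1, (16), and (17), every stationary point of (18) satisfies

$$
\|\hat x_t-x_t\|^2_{\operatorname{diag}(P_1,P_b)}\le4\eta^{M_t}\|\hat x^a_{t_0}-x^a_{t_0}\|_{P_2}^2+4\sum_{j=1}^{M_t}\eta^{j-1}\|w_{t-j}\|_Q^2.\tag{19}
$$

Every selection of stationary points is therefore RGES if $4\eta^M\lambda_{\max}(P_2,P_1)<1$.

The proof is given in Appendix B.

### C. Discussion

Table I compares the guarantees by what they require from the solver.

**Table I.** Requirements for global robust stability of nonlinear MHE.

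| Result | Solver must return | Main hypotheses |
|---|---|---|
| [1, Cor. 1] | Global minimizer | Exponential $\delta$-IOSS, long horizon |
| [6], [7] | Point no worse than a candidate | Robustly stable auxiliary observer |
| [10] (practical stability) | Point with small gradient | Exponential $\delta$-IOSS, convex cost |
| Theorem 2(a) | Any stationary point | Assumptions 1 and 2, $\mu>\mu_*(\eta)$ |

The first row covers more systems than ours. Within the class certified by [1, Cor. 3], Theorem 2 removes both global optimality and the lower bound on the horizon.

The discount factor plays opposite roles in the two analyses. In the cost comparison of [1], it suppresses old disturbances, and $\mu>1$ would give bounds that grow like $\mu^M$. In the optimality conditions, the defect at time $j+1$ acts on the state at time $j$ with strength $1/\mu$. Strong discounting thus lets later defects hold earlier states away from the truth.

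Reversing the discount has a price. It reduces the influence of new measurements on earlier states in the window, and it makes (5) badly scaled for long horizons. For a specific system, (8) can be used to search for a smaller $\mu$. Theorem 3 concerns guarantees for *all* local minimizers, and does not say that a well-initialized solver will find a bad one.

## V. Numerical examples

We evaluate Theorem 2(a) for the two examples in [1, Sec. V]. Both have affine outputs, convex constraints, and additive disturbances. We take the certificates reported there as given. Table II follows directly from (1) and (2) and involves no simulation.

**Table II.** Discount factors for the examples of [1].

| System | $\eta$ | Rate $4^{1/30}\eta$ of [1] at $M=30$ | $\mu_*(\eta)$ | Chosen $\mu$ | $\rho_*(\eta,\mu)$ |
|---|---|---|---|---|---|
| Chemical reactor | 0.91 | 0.953 | 3.18 | 4.4 | 0.953 |
| Quadrotor | 0.87 | 0.911 | 2.59 | 4.2 | 0.911 |

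With these discount factors, all stationary points attain, at every horizon, the rate that [1] guarantees for global minimizers at $M=30$. No new LMI has to be solved.

## VI. Conclusion

For systems with affine outputs and convex constraints, the quadratic certificate of [1] makes every stationary point of a penalized MHE problem robustly stable, once the weights are chosen suitably and $\mu>\mu_*(\eta)$. Over this class, both the threshold and the horizon-independent rate $\rho_*(\eta,\mu)$ are optimal among constant positive definite weights. When $\eta>1/2$, no fading-memory cost of the form (5) gives such a guarantee for the whole class.

We have not treated state-dependent metrics together with constraints on unmeasured states. It also remains open whether weights that depend on the data can lower the threshold.

## Appendix

### A. Technical details of Theorem 3

We construct scalar sequences, then the system, and finally the local minimizers.

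**Part I: Scalar sequences.**

**Claim 1.** There are $\theta\in(0,\eta)$ and $M_0$ such that the following holds with $b=\sqrt\theta/\mu$. For every $M\ge M_0$, there are positive numbers $k_j,\alpha_j,\beta_j$, $j\in\mathbb I_{[0,M-1]}$, satisfying

$$
\alpha_j^2+\beta_j^2<\theta,\qquad k_{M-1}=\alpha_{M-1},\qquad\prod_{j=0}^{M-1}k_j=\rho^{M/2},\tag{20}
$$

$$
\Big(1-\frac{\alpha_{j-1}}{k_{j-1}}\Big)^2<b^2\big((k_j-\alpha_j)^2+\beta_j^2\big),\qquad j\in\mathbb I_{[1,M-1]}.\tag{21}
$$

If $\mu\le\eta$ and $\rho=1$, one can take $M_0=2$.

*Proof.* By (12), $r-\eta r^2/\mu^2<\eta$ on $[0,\rho]$. By compactness, there is $\theta\in(0,\eta)$ with $r-b^2r^2<\theta$ on $[0,\rho]$. Set

$$
k_*=\min\Big\{\sqrt\rho,\frac1{\sqrt2\,b}\Big\},\qquad\lambda=b^2k_*^2\in(0,\tfrac12],\qquad\alpha=(1-\lambda)k_*,
$$

and define $G(k)=(1-\alpha/k)^2(b^{-2}-k^2)$.

The function $G$ is log-concave on $(\alpha,1/b)$ and nonpositive for $k\ge1/b$. Moreover,

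$$
(\log G)'(k_*)=\frac{2(1-2\lambda)}{k_*\lambda(1-\lambda)}.
$$

Either this derivative is zero, or it is positive and $k_*=\sqrt\rho$. In both cases, $k_*$ maximizes $G$ on $[\alpha,\sqrt\rho]$. Since $G(k_*)=\lambda(1-\lambda)k_*^2$, we have

$$
\alpha^2+G(k_*)=k_*^2-b^2k_*^4<\theta.
$$

Choose $\beta>0$ with $G(k_*)<\beta^2<\theta-\alpha^2$. Then choose $\bar k>\sqrt\rho$ such that $G<\beta^2$ on $[\alpha,\bar k]$.

Take $\alpha_j=\alpha$ and $\beta_j=\beta$. For $k_{j-1}=k_j=k$, inequality (21) is equivalent to $G(k)<\beta^2$. By uniform continuity, there is $\Delta>0$ such that (21) holds whenever $k_{j-1},k_j\in[\alpha,\bar k]$ differ by at most $\Delta$. For $s\in[\alpha,\bar k]$, put

$$
k_j=\min\{s,\ \alpha+(M-1-j)\Delta\}.
$$

These numbers satisfy every requirement except possibly the product condition. At $s=\alpha$, the product is $\alpha^M<\rho^{M/2}$. At $s=\bar k$ and for $M\ge K:=\lceil(\bar k-\alpha)/\Delta\rceil$, it is at least $\alpha^K\bar k^{M-K}$. This exceeds $\rho^{M/2}$ for all large $M$, so the intermediate value theorem gives a suitable $s$.

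For $\mu\le\eta$ and $\rho=1$, we use a different choice. Take $\epsilon\in(0,\sqrt\eta)$ so small that

$$
1-\epsilon\sqrt\eta/2<\sqrt{1-\epsilon^2/\eta}.
$$

Then there are $\theta\in(\eta/2,\eta)$ and $\beta>0$ with

$$
\epsilon^2+\beta^2<\theta,\qquad\sqrt\theta\,\beta/\eta>1-\epsilon\sqrt\eta/2.
$$

For any $M\ge2$, let $(k_0,\dots,k_{M-1})=(1/\epsilon,1,\dots,1,\epsilon)$. Let $\alpha_0=\beta_0=\sqrt\eta/2$, and $(\alpha_j,\beta_j)=(\epsilon,\beta)$ for $j\ge1$. Then (20) holds. The left-hand side of (21) is at most $(1-\epsilon\sqrt\eta/2)^2$, which is smaller than $b^2\beta^2$. ∎

**Part II: The system.** Choose $\kappa>0$ with $L:=(1+2\kappa)\sqrt\theta<\sqrt\eta$. Let $\psi$ be smooth and compactly supported in $(-1,1)$, with $\psi(r)=r$ near $0$ and $-\kappa\le\psi'\le1$. Such a function is obtained by making $\psi'$ even, with a narrow positive peak balanced by wide, shallow negative parts.

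The input is $u=(x^\circ,v,a,c)$, where $x^\circ,v,a\in\mathbb R^2$ and

$$
\mathbb U=\{\|x^\circ\|=1,\ \|v\|^2\le\theta,\ \|a\|^2\le\theta,\ c>0\}.
$$

With $\tau=(x^\circ)^\perp$ and $\zeta=\tau^\top x$, define

$$
f_0(x,u)=x^\circ+\zeta v+c^{-1}\psi(c\zeta-1)(a-v).\tag{22}
$$

This function extends smoothly to $c=0$, because $\psi$ vanishes near $-1$. Its Jacobian in $x$ is $((1-\psi')v+\psi'a)\tau^\top$, which has norm at most $L$. By the Cauchy–Schwarz inequality, (4) holds with

$$
P_\delta=I,\qquad Q_\delta=\frac{\eta}{\eta-L^2}I,\qquad R_\delta=0.
$$

We have $f_0(x^\circ,u)=x^\circ$. For $\zeta$ near $1/c$,

$$
f_0(x,u)=x^\circ+v/c+(\zeta-1/c)\,a.\tag{23}
$$

Thus $v$ prescribes the secant from $x^\circ$, and $a$ independently prescribes the derivative.

**Part III: The local minimizers.** Fix $M\ge M_0$ and the weights, and consider the first window. Eliminating the disturbance variables leaves the cost

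$$
J(\xi)=\mu^M\|\xi_0-\hat x_0\|_P^2+\sum_{j=1}^M\mu^{M-j}\|\xi_j-f_0(\xi_{j-1},u_{j-1})\|_\Sigma^2
$$

on $\mathbb X^{M+1}$. Here $\Sigma=\mu Q$ for the exact-model problem, and $\Sigma$ is given by (7) for (5). In both cases, the eliminated variables are unique and continuous in $\xi$. Strict local minimizers of $J$ therefore give strict local minimizers of the original problem.

After scaling $J$, we may assume that the smallest eigenvalue of $\Sigma$ is $1$, so that $\|\cdot\|\le\|\cdot\|_\Sigma$. Choose a unit vector $x^\circ$ such that $\tau=(x^\circ)^\perp$ satisfies $\Sigma\tau=\tau$. Then $\Sigma x^\circ=sx^\circ$ for some $s\ge1$. The true trajectory is $x_t\equiv x^\circ$.

For small $\sigma>0$, set $\zeta_0=\sigma$ and $\zeta_{j+1}=k_j\zeta_j$. Define

$$
\xi_j=\zeta_j\tau+\sqrt{1-\zeta_j^2}\,x^\circ,\qquad\tau_j=\xi_j^\perp,\qquad m_j=\frac{\Sigma^{-1}\xi_j}{\|\Sigma^{-1}\xi_j\|_\Sigma},
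$$

and let $\hat x_0=\xi_0$. The points $\xi_j$ lie on the unit circle. As $\sigma\to0$, we have $\tau_j\to\tau$ and $m_j\to m:=x^\circ/\sqrt s$. The pair $(\tau,m)$ is orthonormal for $\langle\cdot,\cdot\rangle_\Sigma$.

For $j\in\mathbb I_{[0,M-1]}$, define

$$
r_{j+1}=\zeta_j\big((k_j-\alpha_j)\tau_{j+1}-\beta_jm_{j+1}\big),\qquad v_j=\frac{\xi_{j+1}-x^\circ-r_{j+1}}{\zeta_j}.
$$

Set $a_0=0$ and

$$
a_j=\mu\,\frac{\tau_j^\top\Sigma r_j}{\tau_j^\top\tau}\,\frac{r_{j+1}}{\|r_{j+1}\|_\Sigma^2},\qquad j\in\mathbb I_{[1,M-1]}.
$$

The inputs are $u_j=(x^\circ,v_j,a_j,1/\zeta_j)$.

*Admissibility.* As $\sigma\to0$, we have $v_j\to\alpha_j\tau+\beta_jm$. By (20) and (21),

$$
\|v_j\|_\Sigma^2\to\alpha_j^2+\beta_j^2<\theta,\qquad
\|a_j\|_\Sigma^2\to\frac{\mu^2(1-\alpha_{j-1}/k_{j-1})^2}{(k_j-\alpha_j)^2+\beta_j^2}<\theta\quad(j\ge1).
$$

Hence $u_j\in\mathbb U$ for all sufficiently small $\sigma$.

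*Stationarity.* By (23), $\xi_{j+1}-f_0(\xi_j,u_j)=r_{j+1}$, and the Jacobian of $f_0$ at $\xi_j$ is $a_j\tau^\top$. We check the gradient $\nabla_{\xi_j}J=2\mu^{M-j}q_j$ block by block.

- For $j=0$, we have $q_0=0$, since $\xi_0=\hat x_0$ and $a_0=0$.
- For $j=M$, the vector $q_M=\Sigma r_M$ is a negative multiple of $\xi_M$, since $k_{M-1}=\alpha_{M-1}$.
- For $0<j<M$,
$$
q_j=\Sigma r_j-\mu^{-1}\tau a_j^\top\Sigma r_{j+1}=\Sigma r_j-\frac{\tau_j^\top\Sigma r_j}{\tau_j^\top\tau}\,\tau.
$$
Thus $\tau_j^\top q_j=0$, and $q_j$ is a multiple of $\xi_j$. Moreover, $(x^\circ)^\top q_j/\zeta_{j-1}\to-\beta_{j-1}\sqrt s<0$, while $(x^\circ)^\top\xi_j>0$. The multiple is therefore negative for small $\sigma$.

Since $\xi_j$ is the outward normal of the disk at $\xi_j$, it follows that $q_j^\top(x-\xi_j)\ge0$ for all $x\in\mathbb X$. The point $\xi$ is stationary.

*Strict minimality.* By (23), all residuals in $J$ are affine near $\xi$. Their joint Jacobian is block triangular with identity blocks on the diagonal. Hence $J$ is a strictly convex quadratic near $\xi$, and $\xi$ is a strict local minimizer.

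*Iteration.* The construction is valid for all $\sigma$ in some interval $(0,\bar\sigma]$. Its final point $\xi_M$ is the initial point of the same construction with $\sigma$ replaced by $\sigma\rho^{M/2}\le\sigma$. We can therefore repeat it in each subsequent window, with the same $x^\circ$. This gives

$$
\tau^\top(\hat x_{iM}-x^\circ)=\sigma\rho^{iM/2},
$$

which implies (15). ∎

### B. Proof of Proposition 3

Let $z$ denote the decision vector of (18), and equip its variations with the seminorm

$$
|\delta z|^2=\eta^{M_t}\|\delta\xi^a_{t_0}\|_{P_2}^2+\sum_{j=t_0}^{t-1}\eta^{t-1-j}\big(\|\delta\omega_j\|_Q^2+\|\delta y_j\|_R^2\big),
$$

where $\delta y_j=\delta\xi_j^b+D\delta\omega_j$. Note that

$$
(1+\eta)\|\delta\xi_j^b\|_{P_b}^2\le4\|\delta y_j\|_{P_b}^2+4\|D\delta\omega_j\|_{P_b}^2.
$$

Add this inequality to (17), multiply by $\eta^{t-1-j}$, and sum over the window. The terms in $P_a$ telescope, because the equation for $\xi^a$ holds exactly. At every feasible point, we obtain

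$$
\|\delta\xi_t^a\|_{P_1}^2+\sum_{j=t_0}^{t-1}\eta^{t-1-j}\big(\|\delta f_j^b\|_{P_b}^2+\|\delta\xi_j^b\|_{P_b}^2\big)\le|\delta z|^2.\tag{24}
$$

Write the last line of (18) as $\|\Gamma(z)\|^2$, where $\Gamma$ stacks the weighted defects. Since $\eta<1$, inequality (24) gives

$$
\|\Gamma'(z)\delta z\|^2\le\tfrac12|\delta z|^2,\qquad\|\delta\hat x_t\|^2_{\operatorname{diag}(P_1,P_b)}\le|\delta z|^2.\tag{25}
$$

Let $z$ be stationary, let $z^\circ$ be the true value of the decision vector, and put $\varepsilon=z-z^\circ$. The segment between these points is feasible, and $\Gamma(z^\circ)=0$. Integrating (25) along it gives

$$
\|\Gamma(z)\|^2\le\tfrac12|\varepsilon|^2,\qquad\|\hat x_t-x_t\|^2_{\operatorname{diag}(P_1,P_b)}\le|\varepsilon|^2.
$$

Let $V^\circ$ be the cost (18) at $z^\circ$. Stationarity in the direction of $z^\circ$ and the Cauchy–Schwarz inequality yield

$$
0\ge|\varepsilon|^2-\sqrt{V^\circ}\,|\varepsilon|+\Gamma(z)^\top\Gamma'(z)\varepsilon\ge\tfrac12|\varepsilon|^2-\sqrt{V^\circ}\,|\varepsilon|.
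$$

Hence $|\varepsilon|^2\le4V^\circ$, which proves (19). Under the stated horizon condition, iterating (19) gives RGES, exactly as in [1, Cor. 1]. ∎
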